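\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{A Short Proof of the Second Moment Bound for the LT Decoder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maatouk and Shokrollahi showed that the ripple size of an LT decoder with $k$ input symbols has standard deviation $O(\sqrt k)$, assuming that the ripple does not fall below a small constant and that a constant fraction of the input is undecoded. We give a short proof based on one identity: while the decoder runs, the ripple size plus an independent sum of Bernoulli variables equals a binomial variable. With $O(k)$ output symbols, the bound follows whenever the probability that the decoder has stopped is $O(1/k)$, which is a weaker assumption than theirs. If this probability is $O(1/k^2)$ and the degree distribution and overhead are fixed, the identity gives the variance in closed form up to $O(1)$. It also gives a necessary and sufficient condition for the bound.
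\end{abstract}

\section{Introduction}

Background on LT-codes and belief propagation (BP) decoding can be found in \cite{luby,raptor}. We study a code with $k$ input symbols and degree distribution $\Omega(x)=\sum_d\Omega_dx^d$, decoded from $n=(1+\epsilon)k$ output symbols. The \emph{ripple} consists of the output symbols with exactly one undecoded neighbor. Each decoding step uses one of them, and the decoder stops if there is none.

Karp, Luby and Shokrollahi \cite{finite} described the decoder as a Markov chain and computed the expected ripple size when $u$ input symbols are undecoded. Maatouk and Shokrollahi \cite[Theorem 4]{second} proved that its standard deviation satisfies
\begin{equation}\label{goal}
\sigma_R(u)=O(\sqrt k),
\end{equation}
under the standing assumptions that $u$ is a constant fraction of $k$ and that the ripple size stays at least $3$. With $4$ in place of $3$, they also expressed the variance up to $O(1)$ \cite[Theorem 5]{second}. Their method derives recursions for three second moments from a generating function, solves the corresponding differential equations, and bounds the discretization errors. Differential equations and diffusion limits also underlie the analyses of fluctuations for Poisson random hypergraphs \cite{dn}, which model LT decoding \cite{poisson}, and for LDPC codes \cite{scaling}.

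This paper makes two contributions. The first is a proof of (\ref{goal}) that needs no moment recursion and no limit. Instead of discarding the output symbols that the decoder uses, we let them decay like all other symbols of degree $1$. The $n$ symbols then evolve independently, so the number of degree $1$ is binomial. The used symbols contribute to this number an amount that is independent of the ripple, and the variance of the ripple is found by subtraction. The whole proof consists of Claims \ref{step} and \ref{ghost} and the paragraph before Theorem \ref{main}. The second contribution is a closed form for the variance at the accuracy of \cite[Theorem 5]{second}, together with a description of when (\ref{goal}) holds.

The idea of keeping removed objects alive, so that a peeling process sits inside a family of independent death processes, is due to earlier work. Janson and Luczak \cite[Section 5]{core} use it to prove a law of large numbers for cores of random graphs, and theirs is the closest argument we know. What we add is that, for the LT decoder, the number of surviving removed symbols has an explicit law and is independent of the ripple size.

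We keep track of decoding failure through an explicit error term. The assumption of \cite{second} is the case in which this term vanishes. Section \ref{finitelength} shows that the term is exponentially small when the limiting ripple curve is positive, and that it cannot be dropped in general.

\section{Preliminaries - one step of the decoder}\label{prelim}

Each output symbol independently chooses a degree $d$ with probability $\Omega_d$, and then a uniformly random set of $d$ input symbols as its neighbors. The with-replacement approximation used in \cite{second} is covered at the end of Section \ref{var}.

At \emph{stage} $u$ there are $u$ undecoded input symbols, and the \emph{degree} of an output symbol is its number of undecoded neighbors. \emph{Step} $u$ leads from stage $u$ to stage $u-1$: the decoder selects the ripple symbol of smallest index and recovers its neighbor. (By Claim \ref{step} below, a uniformly random selection gives the same law for the ripple size.) Let $r_u$ be the ripple size at stage $u$, for $1\le u\le k$. If the ripple is empty, the decoder stops, and we set the ripple size to $0$ at all later stages. Put
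\[
q_u:=\Pr[r_u=0],\qquad m:=\max(n,k).
\]
The assumption of \cite{second} on the ripple size implies $q_u=0$.

As in \cite[Eq.~(5)]{second}, $R(u)$ and $\sigma_R^2(u)$ are the mean and variance of $(r_u-1)^+$, where $a^+:=\max(a,0)$. Our statements about $\sigma_R(u)$ also hold, with the same proofs, for the standard deviation of $r_u$ itself.

Say that a symbol follows the \emph{free rule} in step $u$ if its degree $d$ drops to $d-1$ with probability $d/u$ and is otherwise unchanged. The next fact is standard (compare \cite{finite} and \cite[Lemma 3.1]{dn}), and we include its proof.

\begin{claim}\label{step}
Condition on the degrees of all output symbols at stages $k,\dots,u$, and suppose that $r_u\ge1$. In step $u$, the selected symbol drops to degree $0$ and all other symbols follow the free rule independently.
\end{claim}

\begin{IEEEproof}
Reveal the initial degrees and, in each step, only the recovered input symbol and the output symbols adjacent to it. We show by induction that, given this information, the sets of undecoded neighbors are independent and uniform among the sets of their sizes. This is true at stage $k$. At stage $u$ the selection depends only on the degrees, so revealing the neighbor $a$ of the selected symbol says nothing about the other sets. They contain $a$ independently, a set of size $d$ doing so with probability $d/u$. Once we reveal which of them do and delete $a$, they are again independent and uniform.
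\end{IEEEproof}

A \emph{free symbol} starts with degree distributed according to $\Omega$ and follows the free rule in every step. Let $\rho_u$ be the probability that it has degree $1$ at stage $u$. An output symbol behaves in exactly this way if the input symbols are deleted in a fixed order. So $\rho_u$ is the probability of having exactly one neighbor in a fixed set of size $u$:
\begin{equation}\label{rho}
\rho_u=\sum_d\Omega_d\,\frac{u\binom{k-u}{d-1}}{\binom kd}.
\end{equation}

\section{A Bound on the Variance of the Ripple Size}\label{var}

Let $T_1,\dots,T_k$ be independent of each other and of the code, with $T_v$ uniform on $\{1,\dots,v\}$. Define
\[
G_u:=\sum_{v=u+1}^{k}\mathbf 1[T_v\le u].
\]
Thus $G_u$ is independent of the decoder, and it is a sum of independent Bernoulli variables with means $u/v$.

\begin{claim}\label{ghost}
There are random variables $X_k,\dots,X_1$ such that $X_u$ is binomial with parameters $(n,\rho_u)$ and
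\begin{equation}\label{identity}
X_u=r_u+G_u
\end{equation}
whenever the decoder reaches stage $u$.
\end{claim}

\begin{IEEEproof}
Give each output symbol a \emph{virtual degree}, equal to its degree until it is selected. The symbol selected in step $v$ becomes a \emph{ghost}: its virtual degree stays $1$ down to stage $T_v$ and is $0$ afterwards. If the decoder stops, the virtual degrees of the symbols that were never selected go on following the free rule, using fresh independent randomness.

Consider step $w$, and condition on all virtual degrees at stages $k,\dots,w$. About the code, this reveals only the degrees so far. About the $T_v$, it reveals only $\max(T_v,w)$ for each ghost. Hence the ghosts of virtual degree $1$, including one created in step $w$, have $T_v$ uniform on $\{1,\dots,w\}$, independently of each other and of the other symbols. Such a ghost drops to $0$ in this step exactly when $T_v=w$. This has probability $1/w$, as the free rule requires. Ghosts of virtual degree $0$ stay there. The other symbols follow the free rule independently, by Claim \ref{step} or by construction.

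The $n$ virtual degrees therefore start independently and follow the free rule independently in every step, so they are $n$ independent free symbols. Let $X_u$ be the number of them equal to $1$ at stage $u$. If the decoder reaches stage $u$, then each of the steps $k,\dots,u+1$ has created a ghost, and $X_u$ counts $r_u$ ripple symbols and $G_u$ ghosts.
\end{IEEEproof}

Write
\begin{align*}
\mu_u&:=\E X_u-\E G_u=n\rho_u-\sum_{v=u+1}^k\frac uv,\\
V_u&:=\Var X_u-\Var G_u\\
&\phantom{:}=n\rho_u(1-\rho_u)-\sum_{v=u+1}^k\frac uv\Big(1-\frac uv\Big).
\end{align*}

Now let $Y:=(r_u-1)^++1+G_u$. By independence, $\Var Y=\sigma_R^2(u)+\Var G_u$. By Claim \ref{ghost}, $Y=X_u$ unless $r_u=0$, in which case $Y=1+G_u\le k$. So $Y$ and $X_u$ both lie in $[0,m]$, and they differ with probability at most $q_u$. It follows that $|\E Y-\E X_u|\le mq_u$ and
\[
\Var Y\le\E(Y-\E X_u)^2\le\Var X_u+m^2q_u.
\]
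The same inequality holds with $Y$ and $X_u$ exchanged. Since $V_u\le\Var X_u\le n/4$, we have proved the following.

\begin{theorem}\label{main}
For all $k$, $n$, $\Omega$ and $1\le u\le k$,
\[
|\sigma_R^2(u)-V_u|\le m^2q_u,\qquad |R(u)+1-\mu_u|\le mq_u.
\]
In particular, $\sigma_R^2(u)\le n/4+m^2q_u$. If $n=O(k)$ and $q_u=O(1/k)$, and hence under the assumptions of \cite[Theorem 4]{second}, then
\[
\sigma_R(u)=O(\sqrt k).
\]
\end{theorem}

\medskip
\emph{The with-replacement approximation.} The calculations in \cite{second} are made for a slightly different chain, to which the same proof applies. Call the symbols of degree at least $2$ the \emph{cloud}, and let $P_u(y,z)$ be the sum over $c\ge0$, $r\ge1$ of $y^cz^{r-1}$ times the probability that the cloud and ripple have sizes $c$ and $r$ at stage $u$. The recursion of \cite{finite} is
\begin{align*}
zP_{u-1}(y,z)={}&P_u\big(y(1-p_u)+zp_u,\ \tfrac1u+z(1-\tfrac1u)\big)\\
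&-P_u\big(y(1-p_u),\tfrac1u\big),
\end{align*}
started from $P_{k+1}=y^n$ and $p_{k+1}=\Omega_1$. It says that in step $u$ one ripple symbol is removed and, independently, every other ripple symbol leaves with probability $1/u$ and every cloud symbol joins the ripple with probability $p_u$. In \cite{second} the exact $p_u$ is replaced by an approximation.

For any values $p_u\in[0,1]$, take these transitions on the three states ``cloud'', $1$ and $0$ as the free rule. Claim \ref{step} then holds by definition, and the proof of Claim \ref{ghost} uses the form of the rule only in states $1$ and $0$. Theorem \ref{main} thus holds for this chain too, with $\rho_u$ the probability that its free symbol is in state $1$ at stage $u$.

\section{Finite-Length Expressions and Decoding Failure}\label{finitelength}

We now make $V_u$ explicit and estimate $q_u$. Up to and including Theorem \ref{closed}, the polynomial $\Omega$ and the overhead $\epsilon$ are fixed, and implied constants may depend on them. Put $x:=u/k$ and
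\[
\phi(x):=(1+\epsilon)\Omega'(1-x)+\ln x.
\]
Since $d$ draws with replacement are distinct except with probability at most $\binom d2/k$, equation (\ref{rho}) gives
\begin{equation}\label{rhoapprox}
\rho_u=x\Omega'(1-x)+O(1/k).
\end{equation}
When $u$ is a constant fraction of $k$, the approximation of \cite{second} changes each of $p_k,\dots,p_{u+1}$ by $O(1/k^2)$. Coupling the two free symbols step by step shows that it changes $\rho_u$ by $O(1/k)$. So (\ref{rhoapprox}) and its consequences below also hold for that chain in this range.

Comparison with integrals gives
\[
\sum_{v=u+1}^k\frac uv=-u\ln x+O(1),\quad
\sum_{v=u+1}^k\frac{u^2}{v^2}=u(1-x)+O(1).
\]
Therefore
\begin{align}
\mu_u&=u\phi(x)+O(1),\label{mu}\\
V_u&=u\big(\phi(x)+1-x-(1+\epsilon)x\Omega'(1-x)^2\big)+O(1).\label{V}
\end{align}
The function $\phi$ also controls the probability of failure.

\begin{claim}\label{fail}
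Fix $x_0\in(0,1)$ and let $\beta$ be the minimum of $\phi$ on $[x_0,1]$. There is $c>0$ such that the following hold for large $k$. If $\beta>0$, then $q_u\le e^{-ck}$ for all $u\ge x_0k$. If $\beta<0$, then $1-q_u\le e^{-ck}$ for all $u\le\lceil x_0k\rceil$.
\end{claim}

\begin{IEEEproof}
By Hoeffding's inequality \cite{hoeffding}, a sum of at most $m$ independent Bernoulli variables deviates from its mean by $t$ or more with probability at most $2e^{-2t^2/m}$. Applying this to $X_v$ and to $G_v$ gives
\begin{equation}\label{tail}
\Pr\big[\,|X_v-G_v-\mu_v|\ge|\mu_v|\,\big]\le4e^{-\mu_v^2/(2m)}.
\end{equation}
Suppose $\beta>0$. If $r_u=0$, then the ripple first became empty at some stage $v\ge u$, where $X_v-G_v=0$ by (\ref{identity}). By (\ref{mu}), $\mu_v\ge x_0\beta k-O(1)$ for all $v\ge x_0k$. Summing (\ref{tail}) over $v$ proves the first assertion.

Suppose $\beta<0$. For large $k$ there is a stage $v\ge x_0k$ with $\phi(v/k)\le\beta/2$, so that $\mu_v\le x_0\beta k/2+O(1)$. If $r_u\ge1$, then $X_v-G_v=r_v\ge1$, and (\ref{tail}) applies again.
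\end{IEEEproof}

Combining Theorem \ref{main}, equation (\ref{V}) and Claim \ref{fail}, we obtain the finite-length result.

\begin{theorem}\label{closed}
Fix the polynomial $\Omega$ and the overhead $\epsilon$, and let $x=u/k$. If $q_u=O(1/k^2)$, then
\begin{align*}
\sigma_R^2(u)={}&(1+\epsilon)u\,\Omega'(1-x)\big(1-x\Omega'(1-x)\big)\\
&+u(1-x+\ln x)+O(1),\\
R(u)={}&n\rho_u-\sum_{v=u+1}^k\frac uv-1+O(1/k).
\end{align*}
The hypothesis holds under the assumptions of \cite[Theorem 5]{second}. It also holds for all $u\ge x_0k$ if $x_0\in(0,1)$ is fixed and $\phi>0$ on $[x_0,1]$.
\end{theorem}

\medskip
These are the accuracies sought in \cite{second}. The expression for the variance given there involves nested sums of discretization errors, which the closed form replaces.\footnote{As printed in the arXiv version, those sums appear to omit the Taylor factor $1/2$ in front of the second derivatives. We do not try to match them term by term.}

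Finally, we determine what happens with no assumption on $q_u$. Let $I:=\mathbf 1[r_u\ge1]$. By (\ref{identity}),
\[
I\,(X_u-\E X_u)=I\,(r_u-\mu_u)+I\,(G_u-\E G_u).
\]
The two terms on the right are orthogonal, because $G_u$ is independent of $r_u$. Hence
\begin{equation}\label{orth}
\E\big[I\,(r_u-\mu_u)^2\big]\le\Var X_u\le n/4.
\end{equation}
Replacing $\mu_u$ by $\mu_u^+$ does not increase the left side. In the decomposition
\[
(r_u-1)^+=\mu_u^+I+I\,(r_u-\mu_u^+)-I,
\]
the last two terms thus have standard deviations at most $\sqrt n/2$ and $1/2$. The triangle inequality now gives our last result.

\begin{theorem}\label{sharp}
For all $k$, $n$, $\Omega$ and $1\le u\le k$,
\[
\Big|\sigma_R(u)-\mu_u^+\sqrt{q_u(1-q_u)}\Big|\le\frac{\sqrt n+1}{2}.
\]
Thus, for $n=O(k)$, the bound (\ref{goal}) holds if and only if $(\mu_u^+)^2q_u(1-q_u)=O(k)$.
\end{theorem}

\medskip
In particular, for fixed $\Omega$, $\epsilon$ and $u=\lceil x_0k\rceil$, Claim \ref{fail} shows that (\ref{goal}) holds with no assumption on the ripple whenever $\beta\ne0$.

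One may also prefer to condition on the event $A$ that the ripple size stays at least $3$ down to stage $u$. If $\Pr[A]>0$, the proof of (\ref{orth}) works with $I$ the indicator of $A$, and gives $\Var(r_u\mid A)\le n/(4\Pr[A])$.

No bound of the form (\ref{goal}) holds uniformly over all degree distributions. Take $k$ even, $n=2k$, $u=k/2$ and $\Omega(x)=\theta x+(1-\theta)x^2$. Then $\rho_u\ge1/2$ by (\ref{rho}), so $\mu_u\ge k/2$. The probability $q_u$ is a polynomial in $\theta$. It equals $1$ at $\theta=0$, and by Claim \ref{fail} it is below $1/2$ at $\theta=1$ for large $k$. So $q_u=1/2$ for some $\theta\in(0,1)$ depending on $k$, and Theorem \ref{sharp} then gives $\sigma_R(u)\ge k/4-O(\sqrt k)$.

\section{Conclusion}

Up to an error of at most $m^2q_u$, the variance of the ripple size is the variance of a binomial variable minus that of a sum of independent Bernoulli variables. This gives the $O(\sqrt k)$ bound of Maatouk and Shokrollahi, and a closed form for their finite-length variance, under weaker assumptions on the ripple. Theorems \ref{main} and \ref{sharp} hold at every length and every stage, including those where $u$ is not a constant fraction of $k$. To use them in the design of short codes, one would want estimates of $q_u$ sharper than the union bound in Claim \ref{fail}.

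\begin{thebibliography}{9}

\bibitem{luby}
M. Luby, ``LT codes,'' in \emph{Proc. IEEE FOCS}, 2002, pp. 271--280.

\bibitem{raptor}
A. Shokrollahi, ``Raptor codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 6, pp. 2551--2567, 2006.

\bibitem{finite}
R. Karp, M. Luby, and A. Shokrollahi, ``Finite length analysis of LT codes,'' in \emph{Proc. IEEE ISIT}, 2004.

\bibitem{second}
G. Maatouk and A. Shokrollahi, ``Analysis of the second moment of the LT decoder,'' in \emph{Proc. IEEE ISIT}, 2009, pp. 2326--2330; arXiv:0902.3114. Journal version: \emph{IEEE Trans. Inf. Theory}, 2012, doi:10.1109/TIT.2012.2184690. Our numbering and comparisons refer to the arXiv version.

\bibitem{dn}
R. W. R. Darling and J. R. Norris, ``Structure of large random hypergraphs,'' \emph{Ann. Appl. Probab.}, vol. 15, no. 1A, pp. 125--152, 2005.

\bibitem{poisson}
E. N. Maneva and A. Shokrollahi, ``New model for rigorous analysis of LT-codes,'' arXiv:cs/0512029, 2005.

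\bibitem{scaling}
A. Amraoui, A. Montanari, T. Richardson, and R. Urbanke, ``Finite-length scaling for iteratively decoded LDPC ensembles,'' arXiv:cs/0406050, 2004.

\bibitem{core}
S. Janson and M. J. Luczak, ``A simple solution to the $k$-core problem,'' \emph{Random Structures Algorithms}, vol. 30, pp. 50--62, 2007; arXiv:math/0508453.

\bibitem{hoeffding}
W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, pp. 13--30, 1963.

\end{thebibliography}

\end{document}
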